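\documentclass[a4paper]{amsart}

\usepackage{amsmath, amssymb, amsthm, bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\newcommand{\bfb}{\bm{b}}
\newcommand{\bfc}{\bm{c}}
\newcommand{\bfh}{\bm{h}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\bfw}{\bm{w}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfzero}{\bm{0}}

\begin{document}

\title[Exceedance Counts of Higher Order]{Exceedance Counts of Higher Order:
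Extended Fragility Index of Gaussian and Light-Tailed Factor Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bm X=(X_1,\dots,X_d)$ have the copula of $d$ linear forms in a vector of
factors whose density satisfies a von Mises condition, and suppose that any
$r\ge2$ of these forms are linearly independent. Gaussian copulas, singular or
not, are the main example. The margins are arbitrary, except that they share an
upper endpoint which is not an atom. Such a system has fragility index one, and
the known formula for its extended fragility index $FI(m)$, $m\ge2$, reads $0/0$.
We show that, given at least $m$ exceedances of a high threshold, there are
asymptotically at most $\max(m,2m-r)$. The limiting conditional probability of
at least $k>m$ exceedances can be made arbitrarily close to one within this class
if and only if $k\le r(m-1)/(r-1)$. Normal vectors show that both bounds are
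sharp, and for $r=2$ the supremum of $FI(m)$ is $2m-2$. For a Gaussian copula with
correlations in $(-1,1)$ and tail equivalent margins, $FI(m)$ exists whenever $m$
exceedances are possible. It then equals $m$ for $m\le3$, the largest value of
$FI(4)$ is $(15+\sqrt5)/4$, and $FI(m)\le(2-\varepsilon_0)(m-1)$ for $m\ge3$,
with an absolute constant $\varepsilon_0>0$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

Let $\bfX=(X_1,\dots,X_d)$ be a random vector (rv) with marginal distribution
functions (df) $F_1,\dots,F_d$, and let $N_s$ count the components of $\bfX$ that
are larger than $s$. The \textit{extended fragility index} is
\[
FI(m):=\lim_{s\uparrow\omega^*}E(N_s\mid N_s\ge m),\qquad 1\le m\le d,
\]
where $\omega^*$ is the largest upper endpoint of the margins. The case $m=1$ is
the fragility index of Geluk, de Haan and de Vries \cite{geluk}, and a system
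with $FI(1)=1$ is called \textit{stable}.

Falk and Tichy computed the asymptotic conditional distribution of exceedance
counts (ACDEC) $p_k=\lim P(N_s=k\mid N_s>0)$ for copulas in the domain of
attraction of an extreme value distribution. They treated identical margins in
\cite{ft1} and, in \cite{ft2}, margins such that, for some index $\kappa$,
\begin{equation*}
\lim_{s\uparrow\omega^*}\frac{1-F_i(s)}{1-F_\kappa(s)}=\gamma_i\in[0,\infty),
\qquad 1\le i\le d.\tag{C}\label{cond:C}
\end{equation*}
This gives $FI(m)=\sum_{k\ge m}kp_k/\sum_{k\ge m}p_k$ unless the denominator
vanishes, a case which they characterize. In a stable system it vanishes for
every $m\ge2$. Gan and Xia \cite{ganxia} showed that the conditional distribution
of $N_s$, given $N_s\ge2$, need not converge in such a system. Nor does stability
bound its mean. Suppose that, with probability $1/2$ each, either one randomly
chosen component is Pareto with index $1$ and the others are zero, or all
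components equal one Pareto variable with index $2$. Then $FI(1)=1$ and $FI(2)=d$.

The prototype of a stable system is the normal vector, by Sibuya's theorem
\cite{sibuya}, which Balkema and Nolde \cite{bn} extended to a large class of
light-tailed densities. Joint tails of nonsingular normal vectors were expanded
by Hashorva and H\"usler \cite{hh}. For nonsingular Gaussian copulas with tail
equivalent regularly varying margins, Das and Fasen-Hartmann \cite{df1} obtained
the asymptotics of the event that at least $m$ components are large. They showed
in \cite{df2} that exceedances in a \emph{prescribed} group of components can
entail a further one with positive limiting probability. For possibly singular
normal vectors, Shen \cite{shen} bounds the unconditional probability that many
components are close to the maximum.

In this paper we ask how many further exceedances $m$ exceedances can bring
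about in a light-tailed system, and how the answer depends on the margins. We
consider copulas of linear forms in factors that satisfy a von Mises condition,
with any $r\ge2$ of the forms linearly independent. The margins need only have
the common upper endpoint $\omega^*$ and no atom there. In Section
\ref{sec:acdec} we show that every limit point of the conditional distribution
of $N_s$ is a mixture of the point mass at $m$ and of distributions given by
volumes in arrangements of half-spaces. For Gaussian copulas we also give
conditions for convergence.

In Section \ref{sec:extended} we deduce that $N_s\le\max(m,2m-r)$ with
conditional probability tending to one, whatever the dimension $d$. In particular
$FI(m)=m$ for $m\le r$. The bound is sharp, and for $r=2$ and $m\ge2$ the supremum
of $FI(m)$ is $2m-2$. Section \ref{sec:cascades} identifies a second threshold:
$m$ exceedances can force $k>m$ exceedances with probability arbitrarily close to
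one if and only if $k\le r(m-1)/(r-1)$.

Section \ref{sec:comparable} treats Gaussian copulas whose margins have
asymptotically equal logarithmic tails. Here $FI(m)=m$ up to $m=3$, and the
largest value of $FI(4)$ is $(15+\sqrt5)/4$. For $m\ge5$ the supremum of $FI(m)$
lies between $\lfloor3(m-1)/2\rfloor$ and $(2-\varepsilon_0)(m-1)$, so that it
grows at a strictly smaller rate than for unrestricted margins. We do not
determine its exact value.

\section{ACDEC of Higher Order}\label{sec:acdec}

Let $\bfY$ be a rv in $\R^n$ with a density $f$. We require that $f=e^{-V}$
outside some ball, where $V$ is twice continuously differentiable,
$\nabla V\ne\bfzero$ and
\begin{equation*}
\norm{\nabla^2V(\bfy)}=o\left(\norm{\nabla V(\bfy)}^2\right),
\qquad\norm{\bfy}\to\infty.\tag{M}\label{cond:M}
\end{equation*}
This von Mises condition holds for nonsingular normal $\bfY$, for densities
proportional to $\exp(-\norm{\bfy}^\beta)$, $\beta>0$, and for independent factors
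with densities proportional to $\exp(-(1+y^2)^{\beta/2})$, $\beta>1$. Let
$\bfv_1,\dots,\bfv_d\in\R^n$ and $r\in\set{2,\dots,d}$ be such that
\begin{equation*}
\text{any $r$ of the vectors $\bfv_1,\dots,\bfv_d$ are linearly independent.}
\tag{R}\label{cond:R}
\end{equation*}
We suppose throughout that $\bfX$ has the copula of
$(\ip{\bfv_i}{\bfY})_{i\le d}$. A Gaussian copula is obtained from a standard
normal $\bfY$ and unit vectors $\bfv_i$. Condition \eqref{cond:R} then says that
all principal $r\times r$ submatrices of the correlation matrix are nonsingular.
For $r=2$ it only excludes the correlations $\pm1$.

The only assumption on the margins is $0<1-F_i(s)\to0$ as $s\uparrow\omega^*$,
$1\le i\le d$. The df $G_i$ of $\ip{\bfv_i}{\bfY}$ is continuous and strictly
increasing, and so we can assume that
\[
X_i>s\iff\ip{\bfv_i}{\bfY}>t_i(s),\qquad t_i(s):=G_i^{-1}(F_i(s))\to\infty.
\]
We consider only those $m$ for which $P(N_s\ge m)>0$ near $\omega^*$, and we put
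$Q_s:=P(N_s\in\cdot\mid N_s\ge m)$. The limit of $Q_s$ is the \textit{ACDEC of
order $m$}, called the fragility distribution in \cite{ganxia}. If it does not
exist, upper bounds for $FI(m)$ refer to the upper limit.

Light-tailed densities are locally close to exponential functions; this is a
familiar idea, see \cite{be}. The following lemma uses it in a form that needs no
information on the thresholds.

\begin{lem}\label{lem:local}
Under \eqref{cond:M}, every limit point of $Q_s$ as $s\uparrow\omega^*$ is a
mixture of distributions of the following kind. Take a nonempty set
$I\subset\set{1,\dots,d}$, an integer $j\ge0$, real numbers $c_i$ and a unit
vector $\bfw$ in $W:=\operatorname{span}(\bfv_i,\,i\in I)$, and put
\[
\nu(\bfx):=j+\#\set{i\in I:\ip{\bfv_i}{\bfx}>c_i},\qquad\bfx\in W.
\]
The integral of $e^{-\ip{\bfw}{\bfx}}$ over $U:=\set{\nu\ge m}\subset W$ is finite
and positive, and the distribution is that of $\nu$ under the density on $U$
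proportional to $e^{-\ip{\bfw}{\bfx}}$.
\end{lem}

\begin{proof}
Put $a:=1/\norm{\nabla V}$ and $\bfw(\cdot):=a\nabla V$. By \eqref{cond:M}, both
$\nabla a$ and $a\,D\bfw$ tend to zero at infinity; in particular
$a(\bfy)=o(\norm{\bfy})$. Fix $\bfh\in\R^n$ and put $T\bfy:=\bfy+a(\bfy)\bfh$.
Integration along the segment from $\bfy$ to $T\bfy$ gives, as
$\norm{\bfy}\to\infty$,
\[
\frac{a(T\bfy)}{a(\bfy)}\to1,\qquad\bfw(T\bfy)-\bfw(\bfy)\to\bfzero,\qquad
V(T\bfy)-V(\bfy)-\ip{\bfw(\bfy)}{\bfh}\to0.
\]
The Jacobian $1+\ip{\nabla a}{\bfh}$ of $T$ tends to one. Moreover, $T$ is
injective outside a ball. Indeed, $T\bfy=T\bfy'$ implies
$\norm{\bfy-\bfy'}=\abs{a(\bfy)-a(\bfy')}\norm{\bfh}$, so that the segment between
the two points stays far from the origin, and the mean value theorem yields
$\bfy=\bfy'$.

Let $\mathbb E:=[-\infty,\infty]^d\times S^{n-1}$, which is compact, and put
\begin{align*}
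\pi_s(\bfy)&:=\left(\left(\frac{\ip{\bfv_i}{\bfy}-t_i(s)}{a(\bfy)}\right)_{i\le d},
\,\bfw(\bfy)\right)\in\mathbb E,\\
\theta_{\bfh}(\bfz,\bfw)&:=\left((z_i+\ip{\bfv_i}{\bfh})_{i\le d},\,\bfw\right),
\qquad(\bfz,\bfw)\in\mathbb E.
\end{align*}
Write $\set{N_s\ge m}=\set{\bfY\in A_s}$. The distance of $A_s$ from the origin
tends to infinity. For continuous $g$ on $\mathbb E$ and Borel sets
$A\subset A_s$, a change of variables therefore gives
\begin{equation}\label{eqn:change}
\int_{TA}g(\pi_s)f\,d\bfy
=\int_Ag(\theta_{\bfh}\pi_s)e^{-\ip{\bfw(\bfy)}{\bfh}}f\,d\bfy+o(P(N_s\ge m)).
\end{equation}
Take a sequence of thresholds along which $Q_s$ converges. After passing to a
subsequence, the distribution of $\pi_s(\bfY)$, given $N_s\ge m$, converges weakly
to some $\Pi$.

We first show that $\Pi(z_i=0)=0$. For an index set $J$ with $m$ elements put
$A_{s,J}:=\set{\bfy:\ip{\bfv_k}{\bfy}>t_k(s),\,k\in J}$. We can assume that the
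images of $f1_{A_{s,J}}\,d\bfy/P(N_s\ge m)$ under $\pi_s$ converge to measures
$\Pi_J$, and then $\Pi\le\sum_J\Pi_J$. If $\Pi_J\ne0$, the open cone
$C_J:=\set{\bfh:\ip{\bfv_k}{\bfh}>0,\,k\in J}$ is nonempty, because the thresholds
are positive. For $\bfh\in C_J$ we have $TA_{s,J}\subset A_s$, and
\eqref{eqn:change} implies $e^{-\norm{\bfh}}\Pi_J(B)\le\Pi(\theta_{\bfh}B)$ for all
Borel sets $B$. Hence
\[
e^{-\norm{\bfh}}\,\Pi_J(z_i=0)\le\Pi(z_i=\ip{\bfv_i}{\bfh}).
\]
The right side vanishes for all but countably many values of $\ip{\bfv_i}{\bfh}$,
which proves the claim. Consequently, the limit of $Q_s$ is the distribution of
$\#\set{i:z_i>0}$ under $\Pi$, and $\Pi$ is concentrated on the open set $G$ where
this number is at least $m$.

Next take $A=A_s$ in \eqref{eqn:change} and $g\ge0$ with compact support in $G$.
Since $g(\pi_s)$ vanishes off $A_s$, we obtain for every $\bfh$
\begin{equation}\label{eqn:quasi}
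\int_Be^{-\ip{\bfw}{\bfh}}\,d\Pi\le\Pi(\theta_{\bfh}B)
\qquad\text{if }\theta_{\bfh}B\subset G.
\end{equation}
Split $\mathbb E$ into finitely many strata by specifying the set $I$ of indices
with finite $z_i$ and the $j$ indices with $z_i=+\infty$. Each stratum is
invariant under all $\theta_{\bfh}$. Fix one of positive mass. If $\bfh\perp W$,
then $\theta_{\pm\bfh}$ is the identity on it, and \eqref{eqn:quasi} gives
$\ip{\bfw}{\bfh}=0$ a.s. Thus $\bfw\in W$ a.s., and in particular $I\ne\emptyset$.

On this stratum we can write uniquely $z_i=\ip{\bfv_i}{\bfx}-c_i$, $i\in I$, with
$\bfx\in W$ and $\bfc$ orthogonal to the range of
$\bfx\mapsto(\ip{\bfv_i}{\bfx})_{i\in I}$. For $\bfh\in W$, the map
$\theta_{\bfh}$ translates $\bfx$ by $\bfh$ and fixes $(\bfc,\bfw)$. Hence, for
almost every $(\bfc,\bfw)$, the conditional distribution $\Pi'$ of $\bfx$, which
lives on the open set $U$, satisfies \eqref{eqn:quasi} for all $\bfh$ with dyadic
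coordinates in a fixed basis of $W$. Using $\bfh$ and $-\bfh$, we see that
$e^{\ip{\bfw}{\bfx}}\Pi'(d\bfx)$ gives the same mass to any two dyadic cubes of
equal size contained in $U$. It is, therefore, a multiple of Lebesgue measure on
$U$. As $\Pi'$ is a probability measure, the assertion follows.
\end{proof}

By a \textit{counting function} on $\R^l$ we mean a function
\[
\nu(\bfx)=\#\set{i:\bfx\in H_i},\qquad
H_i=\set{\bfx\in\R^l:\ip{\bfu_i}{\bfx}<c_i},
\]
with finitely many half-spaces $H_i$. Repetitions are allowed, and so is
$\bfu_i=\bfzero$. If $0<\vol\set{\nu\ge m}<\infty$, we call
\[
\frac{\vol\set{\nu=k}}{\vol\set{\nu\ge m}},\qquad k\ge m,
\]
a \textit{volume distribution} of dimension $l$. The main result of this section
is the following representation.

\begin{thm}\label{th:representation}
Under \eqref{cond:M} and \eqref{cond:R}, every limit point of $Q_s$ is a mixture
of the point mass at $m$ and of volume distributions of dimension $r-1$.
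\end{thm}

\begin{proof}
Consider one of the distributions in Lemma \ref{lem:local}. Suppose first that the
$\bfv_i$, $i\in I$, are linearly independent, so that the $\ip{\bfv_i}{\bfx}$ are
coordinates on $W$. If $j+\abs I>m$, then $U$ contains a product of intervals, one
of which is the whole line. An exponential function is not integrable over such a
set. Hence $j+\abs I=m$, and the distribution is the point mass at $m$.

Otherwise $\dim W\ge r$ by \eqref{cond:R}. Choose a subspace of $W$ of dimension
$r-1$ which is orthogonal to $\bfw$. On each of its translates the function
$e^{-\ip{\bfw}{\bfx}}$ is constant and $\nu$ is a counting function. Fubini's
theorem completes the proof.
\end{proof}

Our bounds will not require that $Q_s$ converges. For Gaussian copulas it does so
under weak conditions. By Speissegger \cite{speissegger}, there is an o-minimal
expansion of the real field in which every antiderivative of a continuous
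definable function on an open interval is definable. We use the word
\textit{definable} for this structure. It covers $\log$, $\exp$, the standard
normal df $\Phi$ and its inverse, and the Pareto, Weibull, gamma, lognormal and
Student df. Near an endpoint of its interval of definition, a definable function
is continuously differentiable, monotone and of constant sign \cite{vdd}.

\begin{prop}\label{prop:existence}
Let $\bfX$ have a Gaussian copula. The ACDEC of order $m$, and thus $FI(m)$,
exists if $F_1,\dots,F_d$ are definable near $\omega^*$, or if \eqref{cond:C}
holds with all $\gamma_i>0$.
\end{prop}

\begin{proof}
We claim that $g(s)=P(\xi_i>t_i(s),\,i\le k)$ is definable near $\omega^*$ for every
centered normal vector $(\xi_1,\dots,\xi_k)$ and all definable $t_i$. We use
induction on $k$, the case $k=0$ being trivial. If a component is zero or two
components are proportional, then $g$ is eventually zero, or a probability with
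$k-1$ constraints, or a difference of two such probabilities. Otherwise we can
assume unit variances and correlations $\rho_{ij}\in(-1,1)$, and then
\[
g'=-\sum_{i=1}^kt_i'\,\Phi'(t_i)\,
P\left(\xi_j-\rho_{ij}\xi_i>t_j-\rho_{ij}t_i,\ j\ne i\right).
\]
This is continuous and, by induction, definable near $\omega^*$. The claim follows.

For $k\ge m$, the probability $P(N_s=k)$ is a fixed linear combination of the
functions $g_K(s):=P(X_i>s,\,i\in K)$ with $\abs K\ge m$. For definable margins,
$Q_s(\set k)$ is thus definable and bounded, and so it converges.

Under \eqref{cond:C} with positive $\gamma_i$, put $u:=t_\kappa(s)$. Mills' ratio
gives $t_i(s)=t_i^0(u)+o(1/u)$ with the definable functions
$t_i^0(u):=u-(\log\gamma_i)/u$. Since $g_K(s)\le P(N_s\ge m)$, it suffices to show
that replacing $t_i$ by $t_i^0$ changes each $g_K$ by a factor $1+o(1)$. If there
is no $\bfh$ with $\ip{\bfv_i}{\bfh}>0$ for all $i\in K$, both probabilities
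vanish. Otherwise put
\[
\Lambda(\delta):=\log P\left(\ip{\bfv_i}{\bfY}>t_i^0(u)+\delta,\ i\in K\right).
\]
This function is nonpositive, nonincreasing and, by log-concavity of the normal
distribution, concave. For $\delta=u$ the event contains a unit ball at distance
$O(u)$ from the origin, so that $\Lambda(u)\ge-Cu^2$. Hence $\Lambda$ has
Lipschitz constant $2Cu$ on $(-\infty,u/2]$, and a shift by $o(1/u)$ changes it by
$o(1)$.
\end{proof}

\section{The Extended Fragility Index}\label{sec:extended}

Finite volume is a strong restriction on a counting function.

\begin{lem}\label{lem:cylinder}
Let $\nu$ be a counting function on $\R^l$ with $\vol\set{\nu\ge m}<\infty$, and
let $\bfh\ne\bfzero$.
\begin{itemize}
\item[(i)] Among the half-spaces that contain a given point, at most $m-1$ satisfy
$\ip{\bfu_i}{\bfh}\le0$.
\item[(ii)] At most $m-1$ nonempty half-spaces satisfy $\ip{\bfu_i}{\bfh}<0$ or
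$\bfu_i=\bfzero$. In particular, at most $2m-2$ half-spaces are nonempty.
\item[(iii)] We have $\nu\le2m-l-1$ on $\set{\nu\ge m}$.
\end{itemize}
\end{lem}

\begin{proof}
If (i) or the first part of (ii) failed, then $\set{\nu\ge m}$ would contain an
open half-infinite cylinder with direction $\bfh$. For the second part of (ii) use
$\pm\bfh$, with $\bfh$ orthogonal to no nonzero $\bfu_i$.

Let $\nu(\bfx)=k\ge m$. Choose $\bfh\ne\bfzero$ orthogonal to $\min(k,l-1)$ of the
$k$ vectors $\bfu_i$ with $\bfx\in H_i$. Adding (i) for $\bfh$ and $-\bfh$ gives
$k+\min(k,l-1)\le2m-2$. As $k\ge m$, the minimum is $l-1$, and (iii) follows.
\end{proof}

The next result provides all our examples. For $\bfu_1,\dots,\bfu_d\in\R^l$,
denote by $\psi_k(\bfx)$ the $k$-th smallest of the numbers $\ip{\bfu_i}{\bfx}$.

\begin{prop}\label{prop:normal}
Let $(Y_0,\bfY')$ be standard normal on $\R\times\R^l$, and put
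$X_i:=Y_0-\ip{\bfu_i}{\bfY'}$. If $\psi_m(\bfx)>0$ for all $\bfx\ne\bfzero$, then
the ACDEC of order $m$ exists and is the volume distribution of
$\nu(\bfx)=\#\set{i:\ip{\bfu_i}{\bfx}<1}$. The condition on $\psi_m$ is preserved
under small changes of the $\bfu_i$, and the ACDEC depends continuously on them.
\end{prop}

\begin{proof}
Put $\bar\Phi:=1-\Phi$. We have $N_s\ge k$ if and only if $Y_0>s+\psi_k(\bfY')$. As
$\psi_k$ is positively homogeneous,
\[
\frac{(2\pi)^{l/2}s^l}{\bar\Phi(s)}\,P(N_s\ge k)
=\int_{\R^l}\frac{\bar\Phi(s+\psi_k(\bfx)/s)}{\bar\Phi(s)}\,
e^{-\norm{\bfx}^2/(2s^2)}\,d\bfx.
\]
For $k\ge m$ we have $\psi_k(\bfx)\ge c\norm{\bfx}$ with some $c>0$. The integrand is
bounded by $e^{-\psi_k(\bfx)}$ and converges to it. The integral thus tends to
$l!\vol\set{\psi_k<1}=l!\vol\set{\nu\ge k}$. The remaining assertions follow from
the compactness of $S^{l-1}$ and from
$\vol\set{\psi_k<1}=l^{-1}\int_{S^{l-1}}\psi_k^{-l}$.
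\end{proof}

If $l=r-1$, this rv satisfies \eqref{cond:R} as soon as any $r$ of the $\bfu_i$
are affinely independent, which can be achieved by an arbitrarily small change. If
$r\ge3$ and the $\bfu_i$ are unit vectors, the change can be made within the unit
sphere. The margins are then identical. We can now state the main result of this
section.

\begin{thm}\label{th:bound}
\begin{itemize}
\item[(i)] Under \eqref{cond:M} and \eqref{cond:R} we have
\[
\lim_{s\uparrow\omega^*}P\left(N_s>\max(m,2m-r)\mid N_s\ge m\right)=0.
\]
In particular, $FI(m)=m$ for $m\le r$, and $FI(m)\le2m-r$ for $m>r$.
\item[(ii)] For all $m>r\ge2$ there is a centered normal rv which satisfies
\eqref{cond:R} and $\lim_{s\to\infty}P(N_s=2m-r\mid N_s\ge m)>0$. For $r\ge3$ it
can be chosen with identical margins.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Theorem \ref{th:representation} and Lemma
\ref{lem:cylinder}(iii). Gale's lemma \cite{gale} states that, for $k,l\ge1$, one
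can place $2k+l-1$ points on the unit sphere of $\R^l$, repetitions allowed, such
that every open hemisphere contains at least $k$ of them. Take $l=r-1$ and
$k=m-r+1$. This gives $d=2m-r$ points, and $\psi_m>0$ off the origin because
$k=d-m+1$. Perturb the points as above and apply Proposition \ref{prop:normal}.
Since $\nu=d$ near the origin, (ii) follows.
\end{proof}

Thus $FI(2)=2$ in all our models. A nonsingular Gaussian copula has $FI(m)=m$ for
every $m$, regardless of the margins. For equal margins this special case can also
be derived from the expansions in \cite{hh,df1}.

\begin{exam}[Two Normal Factors]\label{exam:two_factors}
Let $m\ge2$ and $1=\beta_1>\dots>\beta_{m-1}>0$. Consider the $2m-2$ components
$Y_0\pm Y_1/\beta_j$, with independent standard normal $Y_0,Y_1$. Here
$\nu(x)=m-1+\#\set{j:\abs x<\beta_j}$, and so
\[
\lim_{s\to\infty}P(N_s\ge m-1+j\mid N_s\ge m)=\beta_j,\qquad
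FI(m)=m-1+\sum_{j=1}^{m-1}\beta_j.
\]
Every distribution with support $\set{m,\dots,2m-2}$ arises in this way. By
Theorem \ref{th:bound}, the closure of the set of possible ACDEC of order $m$ for
$r=2$ therefore consists of all distributions on $\set{m,\dots,2m-2}$, and the
supremum of $FI(m)$ is $2m-2$. These margins satisfy \eqref{cond:C}, with some
$\gamma_i=0$ if $m\ge3$.
\end{exam}

\section{Exceedance Cascades}\label{sec:cascades}

In Example \ref{exam:two_factors}, $m$ exceedances can bring down the whole system
with probability close to one. In this section we determine, for every $r$, how
large such a cascade can be. The key is the following geometric lemma.

\begin{lem}\label{lem:gap}
For $l\ge1$ and $\eta>0$ there is $\varepsilon=\varepsilon(l,\eta)\in(0,1)$ such
that
\[
\vol\set{\nu\ge\left(1+\frac1l+\eta\right)q}\le(1-\varepsilon)\vol\set{\nu>q}
\]
for every integer $q\ge1$ and every counting function $\nu$ on $\R^l$ with
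$\vol\set{\nu>q}<\infty$.
\end{lem}

\begin{proof}
Put $g:=1/l+\eta$, $\Omega:=\set{\nu>q}$ and $B:=\set{\nu\ge(1+g)q}$. Suppose that
there is a sequence of pairs $(\nu,q)$ with $\vol B/\vol\Omega\to1$. We discard
empty half-spaces; by Lemma \ref{lem:cylinder}(ii) at most $2q$ remain.

We first normalize the sequence. The $\varepsilon$-net theorem \cite{hw} states
that a finite set system has a subset of its ground set which meets every member
containing more than a fraction $\delta$ of the ground set, and whose size is
bounded in terms of $\delta$ and the Vapnik--Chervonenkis dimension. Apply it with
$\delta=1/(2l)$ to the sets $\set{i:1_{H_i}(\bfx)\ne1_{H_i}(\bfx')}$,
$\bfx,\bfx'\in\R^l$, for which this dimension is bounded in terms of $l$. The
selected half-spaces divide $\R^l$ into at most $C_l$ convex cells, on each of
which $\nu$ varies by at most $q/l<gq$. Every cell that meets $B$ is thus contained
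in $\Omega$, and one of these cells has volume at least $\vol B/C_l$. By John's
ellipsoid theorem we can apply an affine map after which this cell contains the
open unit ball and lies in the concentric ball of radius $l$. Then $\Omega$
contains the unit ball, $\vol\Omega$ is bounded along the sequence, and
$\vol(\Omega\setminus B)\to0$.

Identify $H_i$ with the normalized vector $(\bfu_i,c_i)\in S^l$. Along a
subsequence, the measures $q^{-1}\sum_i\delta_{H_i}$, whose masses are at most $2$,
converge weakly to some $\mu$. Put $\Psi(\bfx):=\mu\set{H:\bfx\in H}$. By Fubini's
theorem $\mu\set{(\bfu,c):\ip{\bfu}{\bfx}=c}=0$ for a.e.\ $\bfx$, and so
$\nu/q\to\Psi$ a.e. Fatou's lemma gives
\begin{equation}\label{eqn:gap}
\begin{gathered}
\vol\set{\Psi>1}<\infty,\qquad\vol\set{1<\Psi<1+g}=0,\\
\Psi\ge1+g\quad\text{a.e.\ on the unit ball.}
\end{gathered}
\end{equation}

Call a half-space $H$ with $\bfu\ne\bfzero$ \textit{heavy} if $\mu(\set H)\ge g$.
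If $l$ heavy half-spaces had linearly independent normals, then $\Psi\ge lg>1$ on
their intersection, which has infinite volume. Hence some $\bfh\ne\bfzero$ is
orthogonal to the normals of all heavy half-spaces.

On a line parallel to $\bfh$, the function $\Psi$ is a difference of two bounded
monotone functions. Its jump at a point is the mass of the half-spaces that the
line enters there, minus the mass of those that it leaves there. Two distinct
hyperplanes transversal to $\bfh$ meet almost every such line in distinct points.
By Fubini's theorem for $\mu\otimes\mu$, almost every line therefore has the
following property: at each of its points, each of the two masses is carried by a
single half-space. This half-space is not heavy, so all jumps are smaller than $g$
in absolute value.

By \eqref{eqn:gap}, on almost every line all one-sided limits of $\Psi$ lie outside
$(1,1+g)$. As no jump can cross this interval and the line is connected, they all
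lie on the same side of it. Hence $\Psi\ge1+g$ a.e.\ on almost every line parallel
to $\bfh$ that meets the unit ball. This contradicts $\vol\set{\Psi>1}<\infty$.
\end{proof}

The main result of this section shows that the factor $1+1/l$ is the right one.

\begin{thm}\label{th:cascade}
Let $k>m\ge2$ and $r\ge2$.
\begin{itemize}
\item[(i)] If $k\ge\left(\frac r{r-1}+\eta\right)(m-1)$ with $\eta>0$, then under
\eqref{cond:M} and \eqref{cond:R}
\[
\limsup_{s\uparrow\omega^*}P(N_s\ge k\mid N_s\ge m)\le1-\varepsilon,
\]
where $\varepsilon>0$ depends only on $r$ and $\eta$.
\item[(ii)] If $k\le\frac r{r-1}(m-1)$, then for each $\delta>0$ there is a centered
normal rv which satisfies \eqref{cond:R} and
$\lim_{s\to\infty}P(N_s\ge k\mid N_s\ge m)>1-\delta$. For $r\ge3$ it can be chosen
with identical margins.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Theorem \ref{th:representation} and Lemma \ref{lem:gap} with
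$l=r-1$ and $q=m-1$.

The condition in (ii) is equivalent to $r(k-m+1)\le k$. We can thus distribute
$d=k$ points $\bfu_i$ over the $r$ vertices of a regular simplex inscribed in the
unit sphere of $\R^{r-1}$, with at least $k-m+1$ points at each vertex. For
$\bfx\ne\bfzero$, the $k-m+1$ largest of the numbers $\ip{\bfu_i}{\bfx}$ are then
equal and positive, i.e., $\psi_m=\psi_k>0$. By Proposition \ref{prop:normal} the
ACDEC is the point mass at $k$. A small perturbation of the points establishes
\eqref{cond:R} and changes the ACDEC arbitrarily little.
\end{proof}

\section{Comparable Margins}\label{sec:comparable}

In this section $\bfX$ has a Gaussian copula with correlations in $(-1,1)$, and
\begin{equation*}
\lim_{s\uparrow\omega^*}\frac{\log(1-F_i(s))}{\log(1-F_1(s))}=1,
\qquad1\le i\le d.\tag{L}\label{cond:L}
\end{equation*}
This holds, in particular, under \eqref{cond:C} with all $\gamma_i>0$. It turns
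out that \eqref{cond:L} has the same effect as raising $r$ from $2$ to $3$.

\begin{lem}\label{lem:comparable}
Under these assumptions, every limit point of $Q_s$ is a mixture of the point mass
at $m$ and of volume distributions of dimension $2$.
\end{lem}

\begin{proof}
In the proof of Lemma \ref{lem:local} we now have $a(\bfy)=1/\norm{\bfy}$ and
$\bfw(\bfy)=\bfy/\norm{\bfy}$. With $(\bfz,\bfw)=\pi_s(\bfy)$ this gives
\[
\ip{\bfv_i}{\bfw}=\frac{t_i(s)}{\norm{\bfy}}+\frac{z_i}{\norm{\bfy}^2}.
\]
Condition \eqref{cond:L} implies $t_i(s)/t_k(s)\to1$. Hence
$\ip{\bfv_i-\bfv_k}{\bfw}\to0$, uniformly over those $\bfy\in A_s$ for which
$\abs{z_i}$ and $\abs{z_k}$ are smaller than a fixed number. Under $\Pi$, therefore,
$\ip{\bfv_i}{\bfw}$ a.s.\ has the same value for all $i\in I$. This value is not
zero, as $\bfw\in W$. The $\bfv_i$, $i\in I$, are thus distinct points of a sphere
within a hyperplane that misses the origin. No three of them are collinear, and so
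any three are linearly independent. The proof of Theorem \ref{th:representation}
now applies with $r=3$.
\end{proof}

The first order at which further exceedances can occur is, consequently, $m=4$.

\begin{exam}[Pentagram]\label{exam:pentagram}
With independent standard normal $Y_0,Y_1,Y_2$ put
\[
X_i:=Y_0-Y_1\cos(2\pi i/5)-Y_2\sin(2\pi i/5),\qquad1\le i\le5.
\]
The margins are identical, and Proposition \ref{prop:normal} applies with $m=4$.
The set $\set{\nu=5}$ is a regular pentagon, and $\set{\nu\ge4}$ is the pentagram
obtained by extending its sides. The five tips together have
$\tan(2\pi/5)\tan(\pi/5)=\sqrt5$ times the area of the pentagon. Hence
\[
FI(4)=4+\frac1{1+\sqrt5}=\frac{15+\sqrt5}4.
\]
\end{exam}

This example is extremal. To prove it we use the observation of Bavard and Ghys
\cite{bg} that the area turns a space of polygons with prescribed side directions
into a hyperbolic polyhedron. A related inequality, which compares the inner
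pentagon with the convex hull of the pentagram, is proved in \cite{cho}.

\begin{lem}\label{lem:pentagram}
Every counting function $\nu$ on $\R^2$ with $\vol\set{\nu\ge4}<\infty$ satisfies
$\vol\set{\nu=4}\ge\sqrt5\,\vol\set{\nu\ge5}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:cylinder}(iii) we have $\nu\le5$, and we can assume that five
half-planes have a common point. By part (i) of that lemma, for every
$\bfh\ne\bfzero$ at least two of the five numbers $\ip{\bfu_i}{\bfh}$ are positive
and at least two are negative. So the $\bfu_i$ are pairwise linearly independent.
We take them to be unit vectors in cyclic order, with indices modulo $5$; the angle
from $\bfu_{i-1}$ to $\bfu_{i+1}$ is then smaller than $\pi$. As $\bfh$ rotates, the
number of negative $\ip{\bfu_i}{\bfh}$ switches between two and three, five times
in each half turn. It thus equals three somewhere in every open half circle, and
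part (ii) excludes a sixth nonempty half-plane.

Let $K:=\set{\nu=5}$. If a boundary line does not touch $K$, move it inwards until
it does; this keeps $K$ and does not enlarge $\set{\nu=4}$. The vector $\bfb\ge
\bfzero$ of the side lengths of $K$ belongs to the three-dimensional space
$\mathcal S:=\set{\bfb\in\R^5:\sum_ib_i\bfu_i=\bfzero}$. Conversely, every nonzero
$\bfb\ge\bfzero$ in $\mathcal S$ defines a convex polygon with these normals. Its
area $A(\bfb)$ is positive, and $A$ extends to a quadratic form on $\mathcal S$.

The lines $i-1$, $i$, $i+1$ bound a triangular tip over side $i$. Its area is
$\lambda_i(\bfb)^2$, where the linear form $\lambda_i$ is a positive multiple of
$b_i$. If we omit the half-planes $i$ and $i+2$, the other three intersect in a
triangle of fixed shape, composed of the polygon and the tips $i$ and $i+2$. It
follows that the tips are disjoint subsets of $\set{\nu=4}$, up to null sets, and
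that
\begin{equation}\label{eqn:lorentz}
A=\sigma_i^2-\lambda_i^2-\lambda_{i+2}^2
\end{equation}
with a linear form $\sigma_i$. The equations $\lambda_i=\lambda_{i+2}=0$ define the
line spanned by the side vector of this triangle, on which $\sigma_i$ is not zero.
So the three forms in \eqref{eqn:lorentz} are coordinates on $\mathcal S$. It
remains to show that $\sum_i\lambda_i^2\ge\sqrt5$ on
$\mathcal P:=\set{\bfb\in\mathcal S:\bfb\ge\bfzero,\,A(\bfb)=1}$.

By \eqref{eqn:lorentz}, $\mathcal P$ is a compact convex polygon in the hyperboloid
model of the hyperbolic plane. The lines $\lambda_i=0$ and $\lambda_{i+2}=0$ meet at
a right angle in a vertex of $\mathcal P$, so $\mathcal P$ is a right-angled
pentagon. Moreover $\lambda_i=\sinh d_i$, where $d_i$ is the distance from the line
$\lambda_i=0$. By continuity it suffices to consider an interior point. Its
perpendiculars to the sides divide $\mathcal P$ into five quadrilaterals with three
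right angles each. Their fourth angles $\alpha_i$ add up to $2\pi$ and satisfy
Lambert's relation $\cos\alpha_i=\tanh d_i\tanh d_{i+2}$. From
$\sinh^2x=\sum_{k\ge1}\tanh^{2k}x$, the inequality between arithmetic and geometric
means, and the convexity of $1/(1-\cos\alpha)$ we obtain
\begin{align*}
\sum_{i=1}^5\lambda_i^2
&\ge\sum_{i=1}^5\sum_{k\ge1}(\tanh d_i\tanh d_{i+2})^k
=\sum_{i=1}^5\frac{\cos\alpha_i}{1-\cos\alpha_i}\\
&\ge\frac{5\cos(2\pi/5)}{1-\cos(2\pi/5)}=\sqrt5.\qedhere
\end{align*}
\end{proof}

We collect the consequences in the main result of this section.

\begin{thm}\label{th:comparable}
Consider the class of rv which have a Gaussian copula with correlations in
$(-1,1)$ and satisfy \eqref{cond:L}.
\begin{itemize}
\item[(i)] The conclusions of Theorems \ref{th:bound}(i) and \ref{th:cascade}(i)
hold with $r=3$. In particular, $FI(m)=m$ for $m\le3$.
\item[(ii)] The largest value of $FI(4)$ in this class is $(15+\sqrt5)/4$.
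\item[(iii)] There is an absolute constant $\varepsilon_0>0$ such that the supremum
over this class satisfies
\[
\left\lfloor\frac32(m-1)\right\rfloor\le\sup FI(m)\le(2-\varepsilon_0)(m-1),
\qquad m\ge3.
\]
\end{itemize}
Parts (ii) and (iii) also hold for the class defined by \eqref{cond:M} and
\eqref{cond:R} with $r=3$.
\end{thm}

\begin{proof}
For (i), use Lemma \ref{lem:comparable} in place of Theorem
\ref{th:representation}. In both classes it suffices to prove the upper bounds in
(ii) and (iii) for the means of the point mass at $m$ and of volume distributions
of dimension $2$. Part (ii) thus follows from Lemma \ref{lem:cylinder}(iii), Lemma
\ref{lem:pentagram} and Example \ref{exam:pentagram}.

Put $q=m-1$ and $\varepsilon=\varepsilon(2,1/4)$. A volume distribution of
dimension $2$ has no mass above $2q$ and, by Lemma \ref{lem:gap}, mass at least
$\varepsilon$ below $7q/4$. Its mean is at most $(2-\varepsilon/4)q$. The same bound
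holds for the point mass, as $m\le7q/4$. The lower bound in (iii) is trivial for
$m\le4$, and for $m\ge5$ it follows from Theorem \ref{th:cascade}(ii) with $r=3$.
\end{proof}

The constant $\varepsilon_0$ comes from a compactness argument and is not explicit.
We do not know whether $FI(m)\le\frac32(m-1)$ holds in these classes for all
$m\ge5$. If it does, the lower bound in (iii) is exact for odd $m$.

\end{document}
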